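\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Inadmissibility of Moran's single-split test:\\
a corrected condition with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1$ and $X_2$ be independent, with densities $f_1(\cdot-\theta)$ and
$f_2(\cdot-\theta)$. Moran's test of $\theta=0$ against $\theta\neq0$ lets
$X_1$ choose the side of a one-sided test based on $X_2$. The main theorem of
Jacobovic (2021) states that this test is inadmissible whenever both densities
are continuous, bounded and positive and the tails of $f_2$ decay rapidly. That
statement is false: there is an example with Gaussian $f_2$ in which the test
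is admissible at every level. Under the same assumptions, we prove that the
test is inadmissible if and only if some non-null part of its rejection zone
has probability at most a constant times the type II error. The proof
constructs a better test by elementary calculus. We also give a short proof of
Jacobovic's multi-dimensional Gaussian theorem, which holds as stated.
\end{abstract}

\section{Introduction}
Consider a statistician whose data are $X_i=U_i+\theta$, $i=1,2$, where $U_1$
and $U_2$ are independent with known densities $f_1$ and $f_2$. Typically, $X_1$
and $X_2$ summarize the two parts of a split sample. The problem is to test
\begin{equation*}
H:\theta=0\quad\text{vs.}\quad K:\theta\in\mathbb{R}\setminus\{0\}
\end{equation*}
at a level $\alpha\in(0,1)$. Fix $a\in\mathbb{R}$ and let $b_1,b_2$ satisfy
$P(U_2>b_1)=P(U_2<b_2)=\alpha$. The test of Moran \cite{Moran} is
$\phi\equiv\one_R$, where $R\equiv R_+\cup R_-$ and
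\begin{equation*}
R_+\equiv(a,\infty)\times(b_1,\infty),\qquad
R_-\equiv(-\infty,a)\times(-\infty,b_2).
\end{equation*}
The main theorem of Jacobovic \cite[Theorem 3]{J} states that $\phi$ is
inadmissible under the following condition.\footnote{All statements and numbers
quoted from \cite{J} are those of the arXiv version of March 2021. We have not
compared them with the text of the journal version. Part (b) is written in
\cite{J} as four limits. The two infinite ones are equivalent to the limits
given here, and they imply the other two.}

\begin{condition}\label{c1}\leavevmode
\begin{description}
\item[(a)] $f_1$ and $f_2$ are continuous, bounded and positive.
\item[(b)] For every $\delta>0$,
\begin{equation*}
\lim_{y\to\infty}\frac{f_2(y+\delta)}{f_2(y)}
=\lim_{y\to-\infty}\frac{f_2(y-\delta)}{f_2(y)}=0.
\end{equation*}
\end{description}
\end{condition}

The aim of this work is a simpler proof. The theorem cannot be proved as
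stated, however, because it is false. Theorem~\ref{t2} below gives a pair of
even unimodal densities which satisfy Condition~\ref{c1} and for which $\phi$
is admissible for every $a$ and every $\alpha$. The missing assumption is the
following.

\begin{condition}\label{c2}
There are a Borel set $B\subseteq R$ of positive Lebesgue measure and a
constant $C<\infty$ such that the law $P_\theta$ of $(X_1,X_2)$ satisfies
\begin{equation*}
P_\theta(B)\leq C\,[1-P_\theta(R)],\qquad\forall\theta\in\mathbb{R}.
\end{equation*}
\end{condition}

Theorem~\ref{t1} shows that, under Condition~\ref{c1}, Moran's test is
inadmissible if and only if Condition~\ref{c2} holds. Thus, the conclusion of
\cite[Theorem 3]{J} is proved here in every case in which it is true. For
example, Condition~\ref{c2} is automatic if $f_1$ is a Gaussian, Laplace,
logistic or Student density, and also if $f_1=f_2$ and $\alpha\neq1/2$.

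The argument of \cite{J} goes through a separation theorem in a function space,
two applications of the Riesz representation theorem, and an approximation of
Bayes tests. Ours uses none of these. We lower the rejection probability near
$B$ and raise it outside $R$. Condition~\ref{c2} takes care of distant
alternatives. The remaining alternatives are handled together, by the fact that
a convex function is smallest where its derivative vanishes.

Section~\ref{s2} contains the notation and the only lemma. Section~\ref{s3}
proves the characterization. Section~\ref{s4} gives simple sufficient
conditions and the counterexample. Section~\ref{s5} proves the
multi-dimensional Gaussian result \cite[Theorem 4]{J} in a stronger form, and
Section~\ref{s6} is a brief discussion.

\subsection{Related literature}
Single-split tests go back to Moran \cite{Moran} and Cox \cite{Cox}. DiCiccio
\cite{DiCiccio} compared the Gaussian version of Moran's test with the
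chi-square test, asymptotically and by simulation. The closest work to ours is
\cite{J}. From it we take the model, the notion of a regular test, and the
observation that under Condition~\ref{c1} an extreme value of $X_2$ is strong
evidence against $H$ whatever the value of $X_1$. Lemma~\ref{l1} is a
constructive form of that observation. Jacobovic and Kella \cite{JK} showed
that the convexity of likelihood ratios behind \cite[Theorem 4]{J} holds only
for Gaussian densities. For inadmissibility of data splitting in selective
inference, see \cite{FST,GS}.

Three further ideas are classical. Proving admissibility by means of distant
alternatives is the method of Birnbaum \cite{Birnbaum} and Stein \cite{Stein};
see \cite{BM} for general complete class theorems with a simple null. Brown
\cite{Brown} showed that a procedure which can be improved near infinity is,
under suitable assumptions, either inadmissible or generalized Bayes.
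Theorem~\ref{t1} is in this spirit, although it does not use his result.
Finally, the averaging of power over spheres in Section~\ref{s5} is due to Wald
\cite{Wald}.

\section{Preliminaries}\label{s2}
A test is a Borel function $\psi$ of the data with values in $[0,1]$. Write
$\beta_\psi(\theta)\equiv E_\theta\psi$ and $\gamma_\psi\equiv1-\beta_\psi$,
and let $\Phi(\alpha)$ be the set of tests with $\beta_\psi(0)=\alpha$. A test
is \emph{inadmissible} in a class if some member of the class has at least the
same power at every alternative and larger power at one of them. As in
\cite{J}, a test $\psi\in\Phi(\alpha)$ is \emph{regular} if $\beta_\psi$ is
continuous and tends to $1$ as $|\theta|\to\infty$. The set of regular tests is
$\Phi_0(\alpha)$. In a location model with a density, every power function is
continuous, since translation is continuous in $L^1$.

Assume Condition~\ref{c1} and put $S_i(y)\equiv P(U_i>y)$. By independence,
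\begin{equation}\label{e:gamma}
\gamma_\phi(\theta)=P_\theta(X_1<a)P_\theta(X_2>b_2)
+P_\theta(X_1>a)P_\theta(X_2<b_1).
\end{equation}
This shows that $\phi\in\Phi_0(\alpha)$ and that
\begin{equation}\label{e:asym}
\gamma_\phi(\theta)\sim S_1(a-\theta)+S_2(b_2-\theta)
\quad\text{as }\theta\to-\infty.
\end{equation}
Integrating Condition~\ref{c1}(b) gives
\begin{equation}\label{e:tail}
\lim_{y\to\infty}S_2(y+\delta)/S_2(y)=0,\qquad\forall\delta>0.
\end{equation}
By \emph{reflection} we mean changing the signs of $X_1$, $X_2$ and $\theta$.
It replaces $(a,b_1,b_2)$ by $(-a,-b_2,-b_1)$, exchanges the roles of $R_+$ and
$R_-$, and preserves both conditions.

\begin{lemma}\label{l1}
Assume Condition~\ref{c1}. Let $T>0$ and let $F\in C^2(\mathbb{R})$ be
positive. Then there is a bounded Borel function $w\geq0$ which vanishes on $R$
and satisfies
\begin{equation*}
E_0w=F(0),\qquad E_\theta w>F(\theta)\quad\text{for }0<|\theta|\leq T.
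\end{equation*}
\end{lemma}

\begin{proof}
Let $v(y)\equiv e^{-1/y}$ for $y>0$ and $v(y)\equiv0$ otherwise. This function
is smooth and nondecreasing, and $v,v',v''$ are bounded. For $M>b_2$, the
function $w_+(x)\equiv v(a-x_1)v(x_2-M)$ vanishes on $R$. With
$Y\equiv U_2+\theta-M$,
\begin{equation*}
r_+(\theta)\equiv\frac{E_\theta w_+}{F(\theta)}=G(\theta)\,Ev(Y),
\qquad\text{where}\quad G(\theta)\equiv\frac{Ev(a-U_1-\theta)}{F(\theta)}.
\end{equation*}
The function $G$ is positive, is $C^2$, and does not depend on $M$. For
$j=1,2$, differentiation gives $r_+^{(j)}(\theta)=Eq_j(\theta,Y)$, where
\begin{align*}
q_1(\theta,y)&\equiv G(\theta)v'(y)+G'(\theta)v(y),\\
q_2(\theta,y)&\equiv G(\theta)v''(y)+2G'(\theta)v'(y)+G''(\theta)v(y).
\end{align*}
For $y>0$ we have $v'=y^{-2}v$ and $v''=(y^{-4}-2y^{-3})v$, so the first term
of each $q_j$ dominates as $y\downarrow0$. Hence there are $\eta,c>0$, not
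depending on $M$, such that for $|\theta|\leq T$ we have
$q_j(\theta,y)\geq v(y)$ if $y\leq2\eta$, and $q_j(\theta,y)\geq-c$ for all
$y$. Therefore,
\begin{align*}
r_+^{(j)}(\theta)&\geq v(\eta)P(\eta<Y\leq2\eta)-cP(Y>2\eta)\\
&=v(\eta)S_2(M-\theta+\eta)-[v(\eta)+c]\,S_2(M-\theta+2\eta).
\end{align*}
By \eqref{e:tail}, we can fix $M$ so large that $r_+'>0$ and $r_+''>0$ on
$[-T,T]$.

By reflection, there is also a bounded $w_-\geq0$ vanishing on $R$ for which
$r_-(\theta)\equiv E_\theta w_-/F(\theta)$ has $r_-'<0$ and $r_-''>0$ on
$[-T,T]$. Choose $c_+,c_->0$ so that $r\equiv c_+r_++c_-r_-$ has $r'(0)=0$ and
$r(0)=1$. By strict convexity, $r(\theta)>1$ for $0<|\theta|\leq T$. Take
$w\equiv c_+w_++c_-w_-$.
\end{proof}

\section{Inadmissibility of Moran's test}\label{s3}

\begin{theorem}\label{t1}
Under Condition~\ref{c1}, the following are equivalent:
\begin{description}
\item[(i)] $\phi$ is inadmissible in $\Phi(\alpha)$.
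\item[(ii)] Condition~\ref{c2} holds.
\item[(iii)] There is $\psi\in\Phi_0(\alpha)$ with
$\beta_\psi(\theta)>\beta_\phi(\theta)$ for every $\theta\neq0$.
\end{description}
In particular, each of them is equivalent to inadmissibility of $\phi$ in
$\Phi_0(\alpha)$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i), and let $\psi\in\Phi(\alpha)$ be a
better test. If $\psi=1$ almost everywhere on $R$, then $\psi\geq\phi$ almost
everywhere. Equality of the sizes then forces $\psi=\phi$ almost everywhere,
which is impossible. So $B\equiv\{x\in R:\psi(x)\leq1-1/n\}$ has positive
measure for some $n$, and
$P_\theta(B)\leq n\gamma_\psi(\theta)\leq n\gamma_\phi(\theta)$. This is (ii).

Now assume (ii). After shrinking $B$ and reflecting if necessary, $B$ is a
bounded subset of $(-\infty,a-\delta)\times(-\infty,b_2-2\delta)$ for some
$\delta>0$. Put $B'\equiv B+(0,\delta)$ and
\begin{equation*}
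A\equiv(-\infty,a-\delta)\times(b_2,\infty)\ \cup\
(a,\infty)\times(-\infty,b_1-\delta).
\end{equation*}
For $0\leq s\leq\delta$, the set $B'+(s,s)$ lies inside $R$ and the set
$A+(s,s)$ lies outside $R$. Moreover,
\begin{equation}\label{e:far}
P_\theta(B')/P_\theta(A)\to0\quad\text{as }|\theta|\to\infty.
\end{equation}
Indeed, the ratio is at most $P_\theta(X_2<b_2)/P_\theta(X_2>b_2)$, which tends
to $0$ as $\theta\to\infty$. As $\theta\to-\infty$, we have
$P_\theta(A)\sim S_1(a-\theta)+S_2(b_2-\theta)\sim\gamma_\phi(\theta)$. Since
$B$ is bounded, Conditions~\ref{c1}(b) and~\ref{c2} give
\begin{equation*}
P_\theta(B')=\int_Bf_1(x_1-\theta)f_2(x_2-\theta+\delta)\,\rd x
=o\big(P_\theta(B)\big)=o\big(\gamma_\phi(\theta)\big),
\end{equation*}
and \eqref{e:far} follows.

Let $k$ be a smooth probability density supported in $[0,\delta]$. For
$\epsilon>0$, define
\begin{align*}
h(x)&\equiv\int k(s)\,(\epsilon\one_A-\one_{B'})(x_1-s,x_2-s)\,\rd s,\\
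\Delta(\theta)&\equiv E_\theta h
=\int k(s)\,[\epsilon P_{\theta-s}(A)-P_{\theta-s}(B')]\,\rd s.
\end{align*}
Then $h\leq0$ on $R$, $h\geq0$ off $R$, and $\Delta$ is smooth because it is a
convolution with $k$. Fix $\epsilon$ so small that $\Delta(0)<0$. By
\eqref{e:far}, there is $T>0$ such that $\Delta(\theta)>0$ for $|\theta|>T$.

Let $w$ be given by Lemma~\ref{l1} for
$F(\theta)\equiv\sqrt{\Delta(\theta)^2+\theta^2}$. Since $F(0)=-\Delta(0)$, we
have $E_0(h+w)=0$. Also $E_\theta(h+w)>0$ for every $\theta\neq0$: for
$|\theta|\leq T$ because $F\geq-\Delta$, and for $|\theta|>T$ because $w\geq0$.
The function $h+w$ is bounded, nonpositive on $R$ and nonnegative off $R$.
Hence, for small $t>0$,
\begin{equation*}
\psi\equiv\phi+t(h+w)
\end{equation*}
is a test of size $\alpha$ with larger power than $\phi$ at every
$\theta\neq0$. It is regular because $\beta_\phi\leq\beta_\psi\leq1$. This is
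(iii).
\end{proof}

\begin{remark}
Continuity and boundedness of $f_1$ and $f_2$ were not used. The implication
from (i) to (ii) uses only their positivity.
\end{remark}

Without Condition~\ref{c2}, Moran's test can still be improved on any bounded
set of alternatives, and on average under any prior.

\begin{corollary}\label{cor1}
Assume Condition~\ref{c1}. For every $T>0$, some $\psi\in\Phi_0(\alpha)$ has
$\beta_\psi(\theta)>\beta_\phi(\theta)$ for $0<|\theta|\leq T$. For every
probability measure $\pi$ on $\mathbb{R}\setminus\{0\}$, some
$\psi\in\Phi_0(\alpha)$ has $\int\beta_\psi\,\rd\pi>\int\beta_\phi\,\rd\pi$.
\end{corollary}

\begin{proof}
Let $\ell:\mathbb{R}^2\to[0,1]$ be smooth and not identically zero, with compact
support in $R$. For $N>0$, apply Lemma~\ref{l1} to
$F(\theta)\equiv E_\theta\ell+N\theta^2$. For small $t>0$,
$\psi\equiv\phi+t(w-\ell)$ is a test of size $\alpha$. The difference
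$\beta_\psi-\beta_\phi$ is at least $tN\theta^2$ on $[-T,T]$, and at least
$-tE_\theta\ell\geq-t$ everywhere. Since $E_\theta\ell\to0$ as
$|\theta|\to\infty$, the test is regular. For the second assertion, choose $T$
and $N$ with $N\int_{[-T,T]}\theta^2\,\rd\pi>1$.
\end{proof}

\section{One-dimensional cases}\label{s4}
The next corollary lists situations in which Condition~\ref{c1} does suffice.

\begin{corollary}\label{cor2}
Assume Condition~\ref{c1}. Then assertion (iii) of Theorem~\ref{t1} holds in
each of the following cases:
\begin{enumerate}
\item For some $c,\delta>0$, $S_1(y)\leq e^{cy}S_1(y+\delta)$ for all large $y$.
\item For some $\delta>0$, $S_i(y)^2\leq S_i(y+\delta)$ for $i=1,2$ and all
large $y$.
\item $f_1=f_2$ and the numbers $a,b_1,b_2$ are not all equal.
\end{enumerate}
\end{corollary}

\begin{proof}
We verify Condition~\ref{c2}. In the first two cases, take
$B\equiv(a-\delta,a)\times(b_2-\delta,b_2)$. By \eqref{e:gamma},
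$P_\theta(B)/\gamma_\phi(\theta)\leq1/S_2(b_2-\theta)$, so only
$\theta\to-\infty$ needs attention. We have $P_\theta(B)\leq p_1p_2$, where
\begin{equation*}
p_1\equiv S_1(a-\delta-\theta),\qquad p_2\equiv S_2(b_2-\delta-\theta).
\end{equation*}
By \eqref{e:tail}, $S_2$ decays faster than any exponential, so in the first
case $p_1p_2=o(S_1(a-\theta))$. In the second case, eventually
$p_1p_2\leq p_1^2+p_2^2\leq S_1(a-\theta)+S_2(b_2-\theta)$. In both cases
\eqref{e:asym} gives $P_\theta(B)=O(\gamma_\phi(\theta))$.

In the third case, by reflection we may assume that $a\neq b_2$. Let $I$ be the
open interval between $a$ and $b_2$, and let
$J\equiv(-\infty,\min\{a,b_1,b_2\})$. One of the sets $I\times J$ and
$J\times I$ lies inside $R$, and the other lies outside $R$. They have the same
probability for every $\theta$, so Condition~\ref{c2} holds with $C=1$.
\end{proof}

\begin{remark}
The first case covers Gaussian, Laplace, logistic and Student $f_1$, together
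with any $f_2$ allowed by Condition~\ref{c1}. In particular, it covers a
Gaussian sample split in any proportion. The second case applies whenever each
$-\log S_i(y)$ is asymptotic to a positive multiple of a positive power of $y$.
The third applies whenever $f_1=f_2$ and $\alpha\neq1/2$.
\end{remark}

In general, Condition~\ref{c1} does not suffice.

\begin{theorem}\label{t2}
Let $f_2$ be the standard Gaussian density. Put $y_1\equiv1$,
$y_{n+1}\equiv e^{y_n^2}$ and
\begin{equation*}
f_1(x)\equiv c\sum_{n\geq1}y_n^{-3}\max\{y_n-|x|,0\},
\qquad c^{-1}\equiv\sum_{n\geq1}y_n^{-1}.
\end{equation*}
Then Condition~\ref{c1} holds. Nevertheless, for every $a\in\mathbb{R}$ and
$\alpha\in(0,1)$, Moran's test is admissible in $\Phi(\alpha)$, and hence in
$\Phi_0(\alpha)$.
\end{theorem}

\begin{proof}
Note that $y_{n+1}\geq2y_n$. The $n$th summand is bounded by $y_n^{-2}$ and has
integral $y_n^{-1}$. So $f_1$ is a continuous, bounded and positive density.
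The Gaussian density satisfies Condition~\ref{c1}(b). It remains to show that
Condition~\ref{c2} fails.

Take $\theta_n\equiv a-y_n$. The first $n$ summands vanish beyond $y_n$, so
\begin{equation*}
S_1(a-\theta_n)=S_1(y_n)\leq\frac c2\sum_{j>n}y_j^{-1}\leq ce^{-y_n^2}.
\end{equation*}
Also $S_2(z)\leq f_2(z)$ for $z\geq1$. By \eqref{e:gamma}, it follows that
$\gamma_\phi(\theta_n)\leq2f_2(b_2-\theta_n)$ for large $n$.

Fix $x\in R_-$. Once $y_n\geq a-x_1$, the $n$th summand gives
$f_1(x_1-\theta_n)\geq c(a-x_1)y_n^{-3}$. Hence, for large $n$,
\begin{equation*}
\frac{f_1(x_1-\theta_n)f_2(x_2-\theta_n)}{\gamma_\phi(\theta_n)}
\geq\frac{c(a-x_1)}{2y_n^3}
\exp\left\{(b_2-x_2)\left(y_n-a+\frac{b_2+x_2}{2}\right)\right\},
\end{equation*}
and the right side tends to infinity. By Fatou's lemma,
$P_{\theta_n}(B)/\gamma_\phi(\theta_n)\to\infty$ for every $B\subseteq R_-$ of
positive measure. Both densities are even and $a$ is arbitrary, so reflection
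rules out subsets of $R_+$ as well. Thus Condition~\ref{c2} fails, and the
implication from (i) to (ii) in Theorem~\ref{t1} shows that $\phi$ is
admissible.
\end{proof}

\begin{remark}
The exception in the third case of Corollary~\ref{cor2} is needed. Let
$f_1=f_2=f$ with $f(x)\propto\exp(-e^{x^2})$, and take $\alpha=1/2$ and $a=0$,
so that $b_1=b_2=0$. Condition~\ref{c1} holds. Since $f\leq-f'$ on
$[1,\infty)$, we have $\gamma_\phi(-y)\leq2S_1(y)\leq2f(y)$ for $y\geq1$. For
$x_1,x_2<0$,
\begin{equation*}
\frac{f(x_1+y)f(x_2+y)}{f(y)}\propto
\exp\left\{e^{y^2}-e^{(y+x_1)^2}-e^{(y+x_2)^2}\right\}\to\infty
\quad\text{as }y\to\infty.
\end{equation*}
As above, Fatou's lemma and reflection show that $\phi$ is admissible.
\end{remark}

\begin{remark}
Theorem 1 of \cite{J} states that a test which is admissible in
$\Phi_0(\alpha)$ maximizes the average power over $\Phi_0(\alpha)$ for some
prior on the alternatives. By Theorem~\ref{t2} and Corollary~\ref{cor1}, this
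is also false. Its proof fails just after equation (30) of \cite{J}, where the
measure which represents the separating functional is taken to be non-zero
because the functional is non-zero. A non-zero positive functional on bounded
continuous functions can vanish on all functions of compact support. A
generalized limit at infinity is an example.
\end{remark}

\section{Multi-dimensional Gaussian case}\label{s5}
Now let the data be $n$ independent $\mathcal{N}_d(\theta,I)$ vectors,
$d\geq1$, and test $\theta=0$ against $\theta\neq0$. Let $X_1$ be the mean of
the first $m$ vectors, $1\leq m<n$, let $X_2$ be the mean of the others, and
let $\bar X$ be the overall mean. Moran's test and the chi-square test are
\begin{equation*}
\phi\equiv\one\{X_1\cdot X_2>D\|X_1\|\},\qquad
\chi\equiv\one\{\|\bar X\|>\kappa\},
\end{equation*}
where $D$ and $\kappa$ are chosen so that both have size $\alpha$. The
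following theorem contains \cite[Theorem 4]{J} and also identifies a better
test.

\begin{theorem}\label{t3}
Both $\phi$ and $\chi$ are regular, and
$\beta_\chi(\theta)>\beta_\phi(\theta)$ for every $\theta\neq0$.
\end{theorem}

\begin{proof}
Fix $\theta\neq0$ and put $\rho\equiv\|\theta\|$. Both tests are invariant
under orthogonal maps, so their powers are constant on the sphere of radius
$\rho$. Let $\sigma$ be the uniform distribution on the unit sphere. The
likelihood ratio averaged over the sphere of radius $\rho$ is
\begin{equation*}
\int e^{n\rho u\cdot\bar X-n\rho^2/2}\,\rd\sigma(u)=L(\|\bar X\|),
\qquad L(z)\equiv e^{-n\rho^2/2}\int\cosh(n\rho zu_1)\,\rd\sigma(u).
\end{equation*}
Since the sizes are equal,
\begin{equation*}
\beta_\chi(\theta)-\beta_\phi(\theta)
=E_0\left\{(\chi-\phi)\left[L(\|\bar X\|)-L(\kappa)\right]\right\}.
\end{equation*}
The function $L$ is strictly increasing on $[0,\infty)$, so the integrand is
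nonnegative. It is positive when $(X_1,X_2)$ is near $(te,(D-1)e)$, where $e$
is a unit vector and $t$ is large, because there $\phi=0$ and $\chi=1$. This
proves the strict inequality.

Finally, $X_1\cdot X_2/\|X_1\|\geq\|X_1\|-\|X_2-X_1\|$, and the law of
$X_2-X_1$ does not depend on $\theta$. So $\beta_\phi(\theta)\to1$ as
$\|\theta\|\to\infty$, and the same follows for $\beta_\chi$.
\end{proof}

\section{Discussion}\label{s6}
Under Condition~\ref{c1}, admissibility of Moran's test is decided entirely by
arbitrarily distant alternatives. Theorem~\ref{t2} is therefore no
recommendation of the test: by Corollary~\ref{cor1}, it can be improved as soon
as any bound on $|\theta|$ is known.

Section 7 of \cite{J} asks how a better test can be found. The proof of
Theorem~\ref{t1} constructs one whenever Condition~\ref{c1} holds and a better
test exists. That test is randomized, and its gain in power may be very small.
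We have not studied how large a uniform gain is possible, nor the
multi-dimensional problem for non-Gaussian data.

\end{document}
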